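# Nonparametric identification of nonlinearities in block-oriented systems under dependent inputs and feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper deals with recovery of the static nonlinearity in a block-oriented system with infinite memory when the input is not white. The input law is unknown, and no stationarity, mixing or smoothness of densities is assumed. We require conditional densities that are bounded on the identification region and bounded below there on average, together with tail bounds and summable responses. The input is either independent of a coloured noise or generated by unknown feedback, the equation error then being a martingale difference. A multiwavelet instrumental variable model is shown to converge almost everywhere, in probability, up to an additive constant. Suppose further that the nonlinearity has smoothness $s$ at two points, and that the nuisance nonlinearities have Haar approximation order $\beta$ and decay fast enough with the lag. Then the increment between the points is recovered at the rate $N^{-s/(2s+1)}$ if $\beta>1/2$ and $N^{-s\beta/(s+\beta)}$ if $\beta<1/2$. Both rates are minimax optimal. At $\beta=1/2$ the upper and lower bounds differ by a logarithmic factor. For white input in open loop, the same algorithm recovers the value of the nonlinearity itself at the rate $N^{-s/(2s+1)}$, with no smoothness of the density or of the nuisance.

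**Index Terms**

block-oriented systems, closed-loop identification, dependent input, instrumental variables, minimax rate, multiwavelets.

## I. INTRODUCTION

We study the recovery of a nonlinear characteristic $R$ embedded in a discrete-time system that also contains linear dynamics and other, nuisance, nonlinearities. None of the blocks has a known parametric form, and only the overall input and output are measured.

The nonparametric approach to this task began with [2] and is surveyed in [3]. Hasiewicz, Pawlak and Śliwiński [1] treated a wide class of structures with compactly supported wavelets. Their model converges almost everywhere, and its pointwise rate is $N^{-\lambda/(2\lambda+1)}$, where $\lambda$ is the smallest of the smoothness of $R$, the smoothness of the input density and the order of the wavelet. The influence of the density can be removed, for instance by order statistics [3]. The assumption of an i.i.d. input is more fundamental. It is what makes $R$ a regression function, and without it regression estimates generally converge to a wrong curve.

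Less is known beyond white inputs. Linton and Mammen [4] obtain pointwise limit laws in a distributed lag model with a smooth characteristic and a stationary mixing input. Stationary autocorrelated inputs are also treated in [5]. The closed-loop method of [6] takes the nonlinearity to be a combination of known functions. Sharp results for additive models with rough nuisance components or unknown designs [7], [8] concern independent observations. For adaptively collected data, the semiparametric method of [9] uses a known sampling law, and in general linear models the error of a single coefficient can grow with the dimension of the nuisance [10].

In this paper the i.i.d. assumption of [1] is replaced by a persistent excitation condition. Under the assumptions of Section II we obtain the following.

1. The proposed model converges almost everywhere, up to an additive constant which cannot be identified at this level of generality (Theorem 1).
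2. Increments of $R$ between points of smoothness $s$ are recovered at the white-input rate $N^{-s/(2s+1)}$ if the nuisance has regularity $\beta>1/2$, in the sense of (3). The rate is $N^{-s\beta/(s+\beta)}$ if $\beta<1/2$, and a logarithm appears at $\beta=1/2$ (Theorem 2). Under the assumptions of [1], the same algorithm recovers $R$ itself, at a rate at least as good as in [1].
3. On an interval where $R$ is smooth throughout, the $L^2$ rate is $N^{-\min\{s/(2s+1),\beta\}}$ (Theorem 3).
4. Apart from the logarithm, these rates cannot be improved (Theorem 4).

The algorithm predicts the wavelet regressors from the past by the normalized least-mean-squares (LMS) recursion and uses the prediction errors as instruments. Several ideas are borrowed. Residuals of regressors serve as instruments in [11]. Weights that balance a function class appear in [12], sequential decorrelating weights in [13], and forecasts with errors nearly orthogonal to a Hilbert ball in [14]. Our energy identity is a form of the known passivity of LMS [15]. The lower bound couples the design with the nuisance, in the spirit of [16], and uses moment matching [17].

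Sections II and III state the problem and give examples. Section IV presents the algorithm and Section V its analysis. The technical proofs are in Appendices I–IV.

## II. PROBLEM FORMULATION

The systems are described by

$$
y_k=R(x_k)+\xi_k+e_k,\qquad \xi_k=\sum_{i=1}^{\infty}\big[g_i(x_{k-i})+a_iy_{k-i}\big]. \tag{1}
$$

The data are $\{(x_k,y_k)\}_{k=1}^N$. The functions $R,g_i$, the numbers $a_i$ and the signals before time 1 are unknown. The input is adapted to a filtration $\{\mathcal F_k\}$. The identification region $D$ is a bounded open set, and $M$ is a constant that need not be known.

**A1.** $R$ is a Borel function and $|R|\le M$ on $D$.

**A2.** On $D$, the conditional law of $x_k$ given $\mathcal F_{k-1}$ has a density $f_k$ with $\delta_k\le f_k\le M$. Here $\delta_k\ge0$ is $\mathcal F_{k-1}$-measurable, and for some $\delta>0$ and $\eta_N\to0$,

$$
P\Big\{\sum_{k=1}^N\delta_k<\delta N\Big\}\le\eta_N. \tag{2}
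$$

**A3.** There is a known weight $w\ge1$, constant on each interval $[m,m+1)$, $m\in\mathbb Z$, such that $Ew(x_k)\le M$ for all $k\in\mathbb Z$. The marginal densities of all $x_k$ exist and are bounded by a function $\bar f\le M/w$.

**A4.** $\sum_i(\int g_i^2\bar f)^{1/2}<\infty$ and $\sum_i|a_i|<\infty$.

**A5.** One of the following holds, and it is known which.

- *Open loop.* All $a_i$ vanish, $\{e_k\}$ is independent of $\mathcal F_\infty$, and $E(\sum t_ke_k)^2\le M\sum t_k^2$ for all finite real sequences $\{t_k\}$.
- *Closed loop.* For all $k\in\mathbb Z$, $y_k$ is $\mathcal F_k$-measurable and $Ey_k^2\le M$. Moreover $E[e_k|\mathcal F_{k-1},x_k]=0$ and $E[e_k^2|\mathcal F_{k-1},x_k]\le M$.

Assumption A2 allows $\delta_k=0$ for most of the time, and the exciting instants need not be recognizable from the data. We speak of the *white case* if the loop is open, the input is i.i.d., $\{\mathcal F_k\}$ is its natural filtration and $Eg_i(x_1)=0$ for all $i$.

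Two further conditions are used only for rates. Let $\Pi_j$ denote averaging over the dyadic cells of length $2^{-j}$, that is, the Haar approximation at scale $j$. For $0<\beta\le1$ put

$$
\|g\|^2=\int \frac{g^2}{w},\qquad \|g\|_\beta=\|g\|+\sup_{j\ge0}2^{j\beta}\|g-\Pi_jg\|.
$$

The nuisance has *regularity* $\beta$ if

$$
\sum_{i=1}^\infty i^2\big(\|g_i\|_\beta^2+a_i^2\big)\le M. \tag{3}
$$

The characteristic has *smoothness* $s>0$ *at* $x$ if, for some polynomial $P$ of degree less than $s$,

$$
|R(u)-P(u)|\le M|u-x|^s,\qquad u\in D. \tag{4}
$$

For a bounded input, a constant can be moved from $R$ to $g_1$ without changing the data or violating A1–A5 (with a larger $M$). Hence, outside the white case, the aim is to recover $R(x)-R(x_*)$ for a fixed reference point $x_*\in D$. Little is lost, since already in [1] the function $R$ contains an offset that depends on the input law.

## III. EXAMPLES OF SYSTEMS

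*The class of* [1]. There $g_i=\sum_j\lambda_{ji}\gamma_j$ is a finite sum, with summable responses $\{\lambda_{ji}\}$ and centred, square integrable $\gamma_j$. The noise has a bounded spectral density. The input is i.i.d., with a bounded density $f$ that is bounded below on the region. This is the white case, with $w=1$, $\bar f=f$ and constant $\delta_k$. It includes the Hammerstein, parallel and Uryson structures.

*Coloured and feedback inputs.* Let $x_k=\mu_k+\varepsilon_k$, where $\mu_k$ is $\mathcal F_{k-1}$-measurable and $\varepsilon_k$ is Gaussian, with fixed positive variance, and independent of $\mathcal F_{k-1}$. Suppose that $N^{-1}\sum_{k\le N}\mu_k^2\le C$ with probability tending to one. Then at least half of the $\mu_k^2$ are at most $2C$, so A2 holds for every bounded $D$. If $\sup_kE|\mu_k|^q<\infty$, then A3 holds with $w(u)=(1+|\lfloor u\rfloor|)^q$.

This covers all purely nondeterministic stationary Gaussian inputs, including those with long memory. It also covers a dithered loop in which $\mu_k$ comes from an unknown, nonlinear and time-varying controller, provided the stated stability bounds hold. Regression fails even in the simplest instance: for a centred Gaussian AR(1) input with coefficient $\varrho$ and $y_k=R(x_k)+x_{k-1}+e_k$, the regression function is $R(x)+\varrho x$.

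*Coloured noise in closed loop.* Let $y_k=\sum_{i\ge0}g_i^0(x_{k-i})+z_k$, where $g_0^0=R$ and $z_k=\sum_{i\ge1}a_iz_{k-i}+e_k$. Eliminating $z_k$ gives (1) with $g_i=g_i^0-\sum_{l=1}^ia_lg_{i-l}^0$. By Young's inequality, (3) holds for some $M$ if $\|R\|_\beta<\infty$ and the pair $(g_i^0,a_i)$ satisfies (3).

*Nuisance nonlinearities.* On a bounded input range, $\|g\|_\beta$ is finite for Hölder functions of exponent $\beta$. It is finite with $\beta=5/6$ for the cube root, and with $\beta=1/2$ for functions of bounded variation, such as quantizers. Growth at infinity is accommodated by $w$.

## IV. IDENTIFICATION ALGORITHM

Fix a degree $r\ge0$, an index $\beta\in(0,1]$ and a scale $K\ge0$. Put $h=2^{-K}$ and $n=Nh$, and let $I(x)$ be the dyadic cell of length $h$ containing $x$.

Let the window $W\subset D$ be a union of $p\ge2$ such cells. Let $\mathcal P_W$ be the space of functions on $W$ that are polynomials of degree at most $r$ on each cell. It is spanned by the Legendre multiwavelet scaling functions [18]. Choose a basis $\phi=(\phi^1,\dots,\phi^d)^T$ of its zero-mean subspace, $d=p(r+1)-1$, extended by zero outside $W$ and normalized so that

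$$
\int\phi=0,\qquad h^{-1}\int\phi\phi^T=I_d,\qquad |\phi(u)|\le r+1. \tag{5}
$$

The last bound follows from the first two and the usual bound on Legendre polynomials. Put

$$
J=\lceil\log_2(np)\rceil,\qquad B=\sum_{j=0}^J2^{j(1/2-\beta)},\qquad \pi_j=\frac{2^{j(1/2-\beta)}}B,\qquad \epsilon=\frac B{\sqrt{np}}. \tag{6}
$$

The past is encoded in a vector $\psi_k\in\ell^2$ with the following coordinates:

- the constant $1$;
- $i^{-1}\sqrt{\pi_jw(x_{k-i})}\,\mathbf 1\{x_{k-i}\in Q\}$, for each lag $i\ge1$, level $0\le j\le J$ and dyadic cell $Q$ of length $2^{-j}$;
- in closed loop only, $i^{-1}y_{k-i}$ for each $i\ge1$.

Coordinates with $i\ge k$ are set to zero, so only finitely many are nonzero and all are observed. Let $\rho_k=\|\psi_k\|^2$. Since $\sum_j\pi_j=1$, we have $\rho_k\ge1$ and $E\rho_k\le1+4M$.

**Step 1.** With $A_k=\mathbf 1\{x_k\in W\}$ and $\phi_k=\phi(x_k)$, compute recursively

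$$
c_k=\sum_{l<k}\langle\psi_l,\psi_k\rangle v_l,\qquad v_k=\frac{A_k}{\rho_k}(\phi_k-c_k), \tag{7}
$$

and then

$$
G=\sum_{k=1}^Nv_k\phi_k^T,\qquad \hat\theta=G^{-1}\sum_{k=1}^Nv_ky_k. \tag{8}
$$

For estimation at a point $x\notin I(x_*)$, take $W=I(x)\cup I(x_*)$ and put $\hat\Delta=(\phi(x)-\phi(x_*))^T\hat\theta$.

**Step 2.** Let $\varphi$ be the vector of Legendre polynomials of degree at most $r$ on $I(x)$, zero elsewhere, with $h^{-1}\int\varphi\varphi^T=I_{r+1}$. Compute the ordinary least squares fit

$$
\tilde R(x)=\sum_k\ell_k(x)y_k,\qquad \ell_k(x)=\varphi(x)^TH^{-1}\varphi(x_k),\qquad H=\sum_k\varphi(x_k)\varphi(x_k)^T,
$$

and likewise $\tilde R(x_*)$. Put

$$
\tilde\Delta=\tilde R(x)-\tilde R(x_*),\qquad Z=\sqrt{2n}\,\Big\|\sum_k\big(\ell_k(x)-\ell_k(x_*)\big)\psi_k\Big\|.
$$

**Step 3.** With $\operatorname{sat}_T$ denoting truncation to $[-T,T]$, the model is

$$
\hat R(x)=\tilde R(x)+\operatorname{sat}_{\epsilon Z^2}(\hat\Delta-\tilde\Delta). \tag{9}
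$$

On $I(x_*)$ we put $\hat R=\tilde R$. An estimate is set to zero if a matrix it needs is singular or a cell is not contained in $D$.

*Remark 1:* The vector $c_k$ is the normalized LMS prediction of $\phi_k$ from $\psi_k$. We never need it to be accurate, and this is why no model of the input is required. The statistic $Z$ measures how differently the past is distributed over the two cells. Steps 2 and 3 keep the correction small in the white case, so that one model serves both regimes.

*Example 1:* For Haar wavelets ($r=0$), let $\sigma_k=1$ if $x_k\in I(x)$ and $\sigma_k=-1$ if $x_k\in I(x_*)$. Then $\phi_k=\sigma_k/\sqrt2$ on $W$, the instruments are scalar, and $\hat\Delta=2\sum v_ky_k/\sum v_k\sigma_k$.

## V. CONVERGENCE ANALYSIS

We write $X_N=O_P(b_N)$ if $\lim_{C\to\infty}\limsup_NP\{|X_N|>Cb_N\}=0$. By (6), as $np\to\infty$,

$$
\epsilon\asymp\begin{cases}(np)^{-\beta},&\beta<1/2,\\ (np)^{-1/2}\log(np),&\beta=1/2,\\ (np)^{-1/2},&\beta>1/2,\end{cases} \tag{10}
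$$

and $\epsilon\ge\max\{(np)^{-1/2},2^{-J\beta}\}$. For nonrandom $\gamma\in\ell^2$ and $\bar R\in\mathcal P_W$, define

$$
\zeta_k=\xi_k-\langle\gamma,\psi_k\rangle,\qquad L=\frac{\|\gamma\|}B,\qquad \alpha^2=\frac1N\sum_{k=1}^NE\zeta_k^2+\frac1{|W|}\int_W(R-\bar R)^2.
$$

The analysis rests on two lemmas, proved in Appendices I–III. Both assume A1–A5.

*Lemma 1:* Under (3), there is $\gamma$ with $L\le C$ and $N^{-1}\sum E\zeta_k^2\le C\epsilon^2$, where $C$ depends only on $M$ and $|D|$. Without (3), for every $\eta>0$ there are a constant $C_\eta$, independent of $N$, and $\gamma$ with $L\le C_\eta$ and $N^{-1}\sum E\zeta_k^2\le2\eta^2+C_\eta\epsilon^2$.

*Lemma 2:* Let $n/\log p\to\infty$, and write $\bar R=\mu+\phi^T\theta$ on $W$.

(a) $p^{-1/2}|\hat\theta-\theta|=O_P\big((1+L)\epsilon+\alpha+n^{-1/2}\big)$.

(b) For $W=I(x)\cup I(x_*)$ with distinct cells,

$$
\hat R(x)-\hat R(x_*)=\bar R(x)-\bar R(x_*)+O_P\big((1+L^2)\epsilon+\alpha\big).
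$$

(c) In the white case, with $\epsilon$ computed for $p=2$,

$$
\hat R(x)=\bar R(x)+O_P\Big(\epsilon+\Big(h^{-1}\int_{I(x)}(R-\bar R)^2\Big)^{1/2}\Big).
$$

The bounds (a) and (b) are uniform in $\gamma$, in $\bar R$ and over all systems sharing $M$, $\delta$ and $\{\eta_N\}$.

### A. Convergence of the models

*Theorem 1:* Let A1–A5 hold, and let $K\to\infty$ and $2^K/N\to0$. If $x,x_*\in D$ are Lebesgue points of $R$, then

$$
\hat R(x)-\hat R(x_*)\to R(x)-R(x_*)\quad\text{in probability}.
$$

In the white case, $\hat R(x)\to R(x)$ in probability at every Lebesgue point $x\in D$, for any $x_*\in D$.

*Proof:* We may assume $x\ne x_*$ in the first claim. Take $\bar R=R(x)$ on $I(x)$ and $\bar R=R(x_*)$ on $I(x_*)$. Since $R$ is bounded, the mean of $(R-\bar R)^2$ over the cell of a Lebesgue point tends to zero. Also $\epsilon\to0$. The second part of Lemma 1 gives $\limsup_N((1+L^2)\epsilon+\alpha)\le2\eta$. As $\eta$ is arbitrary and Lemma 2(b) is uniform in $\gamma$, the first claim follows. The second follows from Lemma 2(c). ■

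### B. Rate of convergence

Put $b=\min\{\beta,1/2\}$. Let $N_\beta=N$ if $\beta\ne1/2$, and $N_{1/2}=N/\log^2N$.

*Theorem 2:* Let A1–A5 hold, let $r+1\ge s$, and choose

$$
K=\Big\lfloor\frac b{s+b}\log_2N_\beta\Big\rfloor. \tag{11}
$$

(i) If the nuisance has regularity $\beta$ and $R$ has smoothness $s$ at $x$ and at $x_*$, then

$$
\hat R(x)-\hat R(x_*)=R(x)-R(x_*)+O_P\big(N_\beta^{-sb/(s+b)}\big). \tag{12}
$$

This is uniform over all such systems sharing $D$, $M$, $\delta$ and $\{\eta_N\}$.

(ii) In the white case, smoothness $s$ at $x$ alone, without (3), gives

$$
\hat R(x)=R(x)+O_P\big(N_\beta^{-sb/(s+b)}\big).
$$

For $\beta>1/2$, both rates equal $N^{-s/(2s+1)}$.

*Proof:* On each relevant cell let $\bar R$ be the polynomial in (4). It agrees with $R$ at the point in question and differs from it by at most $Mh^s$ on the cell. Lemmas 1 and 2(b) bound the error in (i) by $O_P(h^s+\epsilon)$. Lemma 2(c) gives the same bound in (ii). By (10) and (11), both $h^s$ and $\epsilon$ are of order $N_\beta^{-sb/(s+b)}$. ■

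In part (ii), $\beta$ is only a tuning parameter, and one may take $\beta=1$. This gives the rate of [1, Theorem 2] with the smoothness of the density deleted from the exponent. Part (i) is the new statement. Once $\beta>1/2$, neither the dependence of the input nor unknown feedback changes the order of the error, however large $s$ is.

*Remark 2:* The choice $r=0$, $\beta=1$, $K=\lfloor\frac13\log_2N\rfloor$ retains the practical scale rule of [1]. At Lipschitz points it gives the rate $N^{-1/3}$ for increments, for every system satisfying A1–A5 and (3) with $\beta=1$.

### C. Integrated error

If $R$ is smooth on a whole interval, Step 1 can be applied to all its cells at once, and less regularity of the nuisance is needed.

*Theorem 3:* Let A1–A5 and (3) hold. Let $W\subset D$ be a fixed half-open interval with dyadic endpoints, and let $R$ have smoothness $s\le r+1$ at every point of $W$. Denote by $R_W$ the mean of $R$ over $W$. With $K=\lfloor(\log_2N)/(2s+1)\rfloor$,

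$$
\|\phi^T\hat\theta-(R-R_W)\|_{L^2(W)}=O_P\big(N^{-\min\{s/(2s+1),\,\beta\}}\big), \tag{13}
$$

uniformly in the sense of Theorem 2(i).

*Proof:* Here $p=|W|/h$ and $np=N|W|$, so $n/\log p\to\infty$. On each cell take for $\bar R$ the polynomial in (4) at one of its points. Then

$$
\|\phi^T\theta-(R-R_W)\|_{L^2(W)}\le\|\bar R-R\|_{L^2(W)}=O(h^s).
$$

By (5), $\|\phi^T(\hat\theta-\theta)\|^2_{L^2(W)}=|W|\,|\hat\theta-\theta|^2/p$. Lemmas 1 and 2(a) therefore give the bound $O_P(h^s+n^{-1/2}+\epsilon)$. By (10), $\epsilon\asymp N^{-\beta}$ for $\beta<1/2$, and $\epsilon=o(N^{-s/(2s+1)})$ otherwise. ■

In particular, nuisance nonlinearities with jumps cost nothing in (13). For independent observations, the sufficient condition $\beta>s/(2s+1)$ appears in [7].

### D. Optimality

Take $D=(0,1)$, $w=1$, $M\ge3$, $\delta\le1/20$ and $\eta_N=1/\log N$. Let $\mathcal S_N$ consist of the experiments of length $N$ that satisfy A1–A5 and (3), are in open loop, have i.i.d. standard Gaussian noise, and have $g_i=0$ for $i\ge2$.

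*Theorem 4:* Let $s>0$ and $0<\beta\le1$.

(i) Fix distinct $x,x_*\in D$. There is $c>0$ such that

$$
\liminf_N\ \inf_{T}\ \sup P\big\{|T-(R(x)-R(x_*))|\ge cN^{-sb/(s+b)}\big\}\ge\tfrac14 .
$$

The infimum is over all estimators. The supremum is over the members of $\mathcal S_N$ with smoothness $s$ at $x$ and $x_*$.

(ii) Let $W$ be a dyadic cell of length at most $1/64$ whose closure lies in $D$. The same conclusion holds for the loss and the rate in (13), over the members of $\mathcal S_N$ with smoothness $s$ at every point of $W$.

*Proof:* See Appendix IV. ■

Thus, over these classes, the white-input rate is attainable pointwise if $\beta>1/2$ and unattainable if $\beta<1/2$. In $L^2$ it is attainable exactly when $\beta\ge s/(2s+1)$. The slower rates occur already with one lag and no feedback.

## VI. CONCLUSIONS

Persistent excitation can take the place of a white input in the nonparametric identification of block-oriented systems. It suffices for consistency up to a constant. With a mildly regular and decaying nuisance, it also suffices for the optimal pointwise rate, in open or closed loop.

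Some questions remain. The scale (11) uses $s$ and $\beta$, and no data-driven choice is analysed. At $\beta=1/2$ the pointwise bounds differ by a power of $\log N$. The lower bounds for small $\beta$ use nonstationary inputs. The pointwise one also uses characteristics that satisfy (4) but are irregular away from the two points. Faster rates may therefore be possible in narrower classes.

## APPENDIX I. APPROXIMATION OF THE DYNAMICS

We prove Lemma 1. Assume (3), and put $g_{ij}=(\Pi_j-\Pi_{j-1})g_i$ with $\Pi_{-1}=0$. Since $w$ is constant on unit cells, each $\Pi_j$ is an orthogonal projection for $\|\cdot\|$. Hence $\|g_{ij}\|\le2\cdot2^{-j\beta}\|g_i\|_\beta$.

Give $\gamma$ the coordinate $i\,g_{ij}/\sqrt{\pi_jw}$, evaluated on $Q$, at the index $(i,j,Q)$. Give it the coordinate $ia_i$ at the $i$th lagged output, and $0$ at the constant. Then

$$
\|\gamma\|^2=\sum_ii^2\Big(a_i^2+\sum_{j=0}^J\frac{2^j}{\pi_j}\|g_{ij}\|^2\Big)\le\sum_ii^2\big(a_i^2+4B^2\|g_i\|_\beta^2\big)\le4MB^2,
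$$

and

$$
\zeta_k=\sum_{i<k}(g_i-\Pi_Jg_i)(x_{k-i})+\sum_{i\ge k}\big[g_i(x_{k-i})+a_iy_{k-i}\big].
$$

By A3, $Eg^2(x_k)\le M\|g\|^2$ for every $g$. With $T_k=\sum_{i\ge k}(\|g_i\|_\beta+|a_i|)$, Minkowski's inequality gives

$$
(E\zeta_k^2)^{1/2}\le\sqrt M\,(2^{-J\beta}T_1+T_k).
$$

Copson's inequality $\sum_k(\sum_{i\ge k}t_i)^2\le4\sum_ii^2t_i^2$ [19, Theorem 331] yields $\sum_kT_k^2\le8M$. Hence $N^{-1}\sum E\zeta_k^2\le C(2^{-2J\beta}+N^{-1})$. This is at most $C\epsilon^2$, because $np=N|W|\le N|D|$.

Now drop (3). Compactly supported dyadic step functions are dense in $L^2(\bar f\,du)$. By A4, we can retain finitely many lags and replace the retained $g_i$ by such functions, changing every $\xi_k$ by at most $\eta$ in $L^2(P)$. The modified coefficients satisfy (3) with a constant depending on $\eta$. Applying the first part to them completes the proof. ■

## APPENDIX II. ERROR OF THE INSTRUMENTAL VARIABLE COEFFICIENTS

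We prove Lemma 2(a). The variables $\psi_k,\rho_k,c_k,\zeta_k$ are $\mathcal F_{k-1}$-measurable. In both cases of A5, if each vector $z_k$ is determined by $\mathcal F_{k-1}$ and $x_k$, then

$$
E\Big|\sum_kz_ke_k\Big|^2\le M\sum_kE|z_k|^2. \tag{14}
$$

In open loop this follows by conditioning on $\mathcal F_\infty$. In closed loop it follows from orthogonality of martingale differences.

*1. Energy identity.* Put $V=\sum_k\rho_kv_kv_k^T$. For $t\in\mathbb R^d$, let $u_k=t^Tv_k$ and $S_k=\sum_{l\le k}u_l\psi_l$. By (7),

$$
u_k\,t^T\phi_k=\rho_ku_k^2+u_k\,t^Tc_k,\qquad \|S_k\|^2-\|S_{k-1}\|^2=\rho_ku_k^2+2u_k\,t^Tc_k.
$$

Summation gives, for every data record,

$$
2\,t^TGt=t^TVt+\|S_N\|^2. \tag{15}
$$

Since $\rho_k\ge1$, the Schwarz inequality gives $t^TGt\le(t^TVt)^{1/2}(\sum_k(t^T\phi_k)^2)^{1/2}$. Thus $t^TVt\le4\sum_k(t^T\phi_k)^2$, and by A2 and (5),

$$
E\operatorname{tr}V\le4Mnd. \tag{16}
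$$

*2. Strength of the instruments.* Let $\Lambda=\lambda_{\min}(V)$. We show that $n/\Lambda=O_P(1)$. By (5), for any vector $c$,

$$
\int_W(\phi-c)(\phi-c)^T=h\,(I_d+p\,cc^T). \tag{17}
$$

Put $\tau_k=\rho_k(1+|c_k|^2)$. Taking traces in (17) and using $d\ge p/2$, we get

$$
E\big[\rho_k|v_k|^2\,\big|\,\mathcal F_{k-1}\big]\ge\tfrac12\,hp\,\delta_k\tau_k/\rho_k^2.
$$

With (16), this gives $E\sum\delta_k\tau_k/\rho_k^2\le8M(r+1)N$. Also $E\sum\delta_k\rho_k\le M(1+4M)N$. Hölder's inequality gives

$$
\Big(\sum\delta_k\Big)^4\le\Big(\sum\frac{\delta_k}{\tau_k}\Big)\Big(\sum\frac{\delta_k\tau_k}{\rho_k^2}\Big)\Big(\sum\delta_k\rho_k\Big)^2.
$$

Hence, by (2) and Markov's inequality,

$$
N\Big/\sum_k\frac{\delta_k}{\tau_k}=O_P(1). \tag{18}
$$

Let $X_k=A_k(\phi_k-c_k)(\phi_k-c_k)^T/\tau_k$. Then $\sum X_k\preceq V$ and $\lambda_{\max}(X_k)\le\kappa:=1+(r+1)^2$. By (17), $E[X_k|\mathcal F_{k-1}]\succeq(h\delta_k/\tau_k)I_d$.

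We use the adapted matrix Chernoff bound [20, Theorem 3.1]. For adapted positive semidefinite $d\times d$ matrices with $\lambda_{\max}(X_k)\le\kappa$, and any $m>0$, it gives

$$
P\Big\{\lambda_{\min}\Big(\sum X_k\Big)\le\frac m2,\ \ \lambda_{\min}\Big(\sum E[X_k|\mathcal F_{k-1}]\Big)\ge m\Big\}\le d\,e^{-m/(8\kappa)}. \tag{19}
$$

Take $m=cn$ with a small fixed $c>0$. The right side tends to zero, since $n/\log p\to\infty$. By (18), the second event in (19) has probability arbitrarily close to one for small $c$ and large $N$. This proves $n/\Lambda=O_P(1)$. By (15), $G$ is invertible when $\Lambda>0$.

*3. The error.* Let $\gamma'$ be $\gamma$ with $\mu$ added to its constant coordinate. Put $\zeta_k'=\zeta_k+R(x_k)-\bar R(x_k)$ for $x_k\in W$, and $\zeta_k'=0$ otherwise. When $A_k=1$,

$$
y_k=\phi_k^T\theta+\langle\gamma',\psi_k\rangle+\zeta_k'+e_k.
$$

Take $t=\hat\theta-\theta$ in part 1. By (8),

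$$
t^TGt=\langle\gamma',S_N\rangle+\sum u_k\zeta_k'+t^T\sum v_ke_k.
$$

Denote the right side of (15) by $\mathcal E^2$. Each of $\|S_N\|^2$, $\sum u_k^2$ and $\Lambda|t|^2$ is at most $\mathcal E^2$. Therefore

$$
\Lambda^{1/2}|t|\le\mathcal E\le2\|\gamma'\|+2\Big(\sum\zeta_k'^2\Big)^{1/2}+2\Lambda^{-1/2}\Big|\sum v_ke_k\Big|. \tag{20}
$$

As $\mu$ is the mean of $\bar R$ over $W$, we have $\|\gamma'\|\le LB+M+\alpha$. Since $\zeta_k$ is predictable and $f_k\le M$,

$$
E\sum\zeta_k'^2\le2Mnp\,\alpha^2. \tag{21}
$$

By (14) and (16), $E|\sum v_ke_k|^2\le4M^2nd$. Insert these three bounds and $n/\Lambda=O_P(1)$ in (20), and divide by $\sqrt{\Lambda p}$. This proves (a), with the stated uniformity. ■

## APPENDIX III. ERROR OF THE POINTWISE MODEL

Here $p=2$. For either cell, $E[\varphi(x_k)\varphi(x_k)^T|\mathcal F_{k-1}]\succeq h\delta_kI_{r+1}$. So (2) and (19) give $\|H^{-1}\|=O_P(1/n)$. The weights $\ell_k(x)$ reproduce polynomials of degree at most $r$, and in particular they sum to one. Moreover, using (14),

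$$
\sum_k\ell_k(x)^2=\varphi(x)^TH^{-1}\varphi(x)=O_P(1/n),\qquad \sum_k\ell_k(x)e_k=O_P(n^{-1/2}). \tag{22}
$$

*Proof of Lemma 2(b).* Put $\bar\Delta=\bar R(x)-\bar R(x_*)$. Then

$$
\tilde\Delta-\bar\Delta=\sum_k\big(\ell_k(x)-\ell_k(x_*)\big)\big(\langle\gamma,\psi_k\rangle+\zeta_k'+e_k\big).
$$

By (21), (22) and the definition of $Z$,

$$
|\tilde\Delta-\bar\Delta|\le L\epsilon Z+O_P(\alpha+n^{-1/2})\le\epsilon Z^2+\tfrac14L^2\epsilon+O_P(\alpha+\epsilon).
$$

Thus $\bar\Delta$ lies within $O_P((1+L^2)\epsilon+\alpha)$ of the interval $[\tilde\Delta-\epsilon Z^2,\tilde\Delta+\epsilon Z^2]$. By (9), $\hat R(x)-\hat R(x_*)$ is the projection of $\hat\Delta$ onto this interval. Projection is a contraction, so the distance from $\hat R(x)-\hat R(x_*)$ to $\bar\Delta$ is at most $|\hat\Delta-\bar\Delta|$ plus the distance from $\bar\Delta$ to the interval. Finally, $|\hat\Delta-\bar\Delta|\le2(r+1)|\hat\theta-\theta|$, and part (a) applies. ■

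*Proof of Lemma 2(c).* Let $U_k$ be predictable variables in a Hilbert space with $\sup_kE\|U_k\|^2$ bounded, and let $\bar U=N^{-1}\sum U_k$. Put $\varphi_k^\circ=\varphi(x_k)-E\varphi(x_1)$. Since $\sum(U_k-\bar U)=0$,

$$
\sum_k\ell_k(x)U_k-\bar U=\sum_k\big(\varphi(x)^TH^{-1}\varphi_k^\circ\big)(U_k-\bar U).
$$

For white input, the sums $\sum\varphi_k^\circ\otimes U_k$ and $\sum\varphi_k^\circ$ are martingales with second moments $O(n)$. Also $\|\bar U\|=O_P(1)$. Hence

$$
\Big\|\sum_k\ell_k(x)U_k-\bar U\Big\|=O_P(n^{-1/2}). \tag{23}
$$

Apply (23) to $U_k=\psi_k$ at $x$ and at $x_*$. This gives $Z=O_P(1)$, so $\hat R(x)-\tilde R(x)=O_P(\epsilon)$.

Next apply (23) to $U_k=\xi_k$. By independence, centring and A4, the average $\bar\xi$ has $L^2(P)$ norm at most $N^{-1/2}\sum_i(Eg_i^2(x_1))^{1/2}$. Thus $\sum\ell_k(x)\xi_k=O_P(n^{-1/2})$. The contributions of $R-\bar R$ and of $e_k$ to $\tilde R(x)-\bar R(x)$ are bounded by (22), the Schwarz inequality and $f_k\le M$. This proves (c). ■

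## APPENDIX IV. LOWER BOUNDS

The rate $N^{-s/(2s+1)}$ is a lower bound in both parts of Theorem 4. To see this, take $g_1=0$ and an i.i.d. uniform input, and use the classical bump alternatives [21], [22, Sections 2.5–2.6]. In (i) the bump sits at $x$ and vanishes at $x_*$. In (ii) the bumps have zero mean and are supported in $W$.

It remains to prove the lower bounds $N^{-s\beta/(s+\beta)}$ in (i) and $N^{-\beta}$ in (ii). We construct two priors on $\mathcal S_N$, indexed by $\iota\in\{0,1\}$, under which the data have asymptotically the same law.

*1. Windows.* We choose a set $U\subset D$ of measure $\lambda\le1/40$, a function $\chi:U\to[-1,1]$ and an amplitude $\vartheta$. Each of the sets $\{\chi=1\}$ and $\{\chi=-1\}$ has measure at least $\lambda/3$.

- For (i), put $h_0=N^{-\beta/(s+\beta)}$. Let $U$ consist of the open intervals of radius $h_0$ about $x$ and $x_*$, with $\chi=1$ on the first and $\chi=-1$ on the second. Put $\vartheta=c_0h_0^s$.
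- For (ii), let $U$ be the open interval concentric with $W$ of length $3|W|/2$. Let $\chi$ be a fixed smooth function equal to $-1$ on its left third and to $1$ on its right third. Put $\vartheta=c_0N^{-\beta}$.

In both cases $\vartheta\asymp c_0(N\lambda)^{-\beta}$, and $N\lambda$ grows as a power of $N$. Fix an integer $\nu$ with $N\vartheta^{\nu+1}\to0$.

For real $\tau$, let $q_\tau$ be the unique polynomial of degree at most $\nu$ satisfying

$$
\int_0^1P(v+\tau)q_\tau(v)\,dv=\int_0^1P(v)\,dv\qquad\text{whenever }\deg P\le\nu. \tag{24}
$$

It depends continuously on $\tau$, and $q_0=1$. So there is $\Gamma\ge3$ such that, for $|\tau|\le3/\Gamma$, $q_\tau$ is a probability density on $[0,1)$ with values in $[1/2,3/2]$.

*2. The random system.* Divide $[0,1)$ into $2^j$ dyadic cells, where $100N\lambda\le2^j<200N\lambda$. Independently for each cell $Q$, draw $u_Q$ uniformly from $U$ and $Y_Q$ uniformly from $[-2,2]$. Let $g_1$ vanish outside $[0,1)$ and take on $Q$ the value

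$$
g_Q=\vartheta\big(Y_Q-\iota\chi(u_Q)\big).
$$

Given $g_Q$, the point $u_Q$ is uniform on $U_Q=\{u\in U:|g_Q/\vartheta+\iota\chi(u)|\le2\}$. This set contains $\{\chi=1\}$ or $\{\chi=-1\}$, so $|U_Q|\ge\lambda/3$. Call $Q$ *good* if $|g_Q|\le\vartheta$. This has probability $1/2$ and implies $U_Q=U$.

Divide $[0,1)\setminus U$ into intervals $F$ of length at most $N^{-3}$, with left endpoints $t_F$. Draw independent uniform variables $V_F\in[0,1)$. On $F$, let $m(u)$ be the fractional part of $(u-t_F)/|F|+V_F$. Define

$$
R=\iota\vartheta\chi\ \text{ on }U,\qquad R=\Gamma\vartheta\,m\ \text{ on }[0,1)\setminus U.
$$

*3. The input.* For $k\le0$ the input is i.i.d. uniform on $[0,1)$. At time $k\ge1$, let $Q$ be the cell containing $x_{k-1}$. Call a cell *spent* if the input has moved from it into $U$ at an earlier time $l\ge1$.

If $Q$ is not spent, then with probability $\lambda$ draw $x_k$ uniformly from $U_Q$. In all other cases draw $x_k$ from the density

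$$
\frac{q_\tau(m(u))}{1-\lambda},\qquad u\in[0,1)\setminus U,\qquad \tau=\frac{g_Q}{\Gamma\vartheta}.
$$

This density gives each $F$ the mass $|F|/(1-\lambda)$, whatever the values of $V_F$ and $\tau$. The input is independent of the noise.

*4. Membership in the class.* Fix a realization of the system in which at least $2/5$ of the cells are good. Such realizations have prior probability tending to one.

We have $|R|\le\Gamma\vartheta$ and $\|g_1\|_\beta\le3\vartheta(1+2^{j\beta})$. So A1 and (3) hold for small $c_0$. In (i), $R$ is constant within distance $h_0$ of each of the two points, and $|R|\le\Gamma c_0h_0^s$ everywhere. This gives (4) for small $c_0$. In (ii), (4) holds on $W$ for large $N$, because $\chi$ is smooth, $W$ is at a fixed distance from the complement of $U$, and $\vartheta\to0$.

The conditional densities are at most 3. They are at least $1/2$ on $D$ whenever the cell of $x_{k-1}$ is good and unspent. Put $\delta_k=1/2$ at these times and $\delta_k=0$ otherwise.

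The number of spent cells is dominated by a binomial variable with parameters $(N,\lambda)$. With probability at least $1-1/(N\lambda)$ it stays below $5N\lambda\le2^j/20$. While it does, the part of the good unspent cells outside $U$ has measure at least $2/5-1/20-1/40>1/4$. The next input falls there with conditional probability at least $1/8$, and the following $\delta_k$ then equals $1/2$. Chebyshev's inequality for the compensated count of these events gives $\sum\delta_k\ge N/20$ with probability $1-O(1/(N\lambda))$. Hence (2) holds for large $N$, and the experiment belongs to $\mathcal S_N$.

*5. The two laws of the data.* Average over the prior and make two changes.

First, redraw $V_F$ independently at every visit to $F$. The original and modified processes can be coupled until some $F$ is visited twice, which has probability $O(1/N)$. In the modified process, condition on $g_1$, on the past and on $x_k\notin U$. Then $x_k$ is uniform outside $U$, and $m(x_k)$ is independent of $x_k$ with density $q_\tau$. The output at such a step is $\Gamma\vartheta(m(x_k)+\tau)+e_k$.

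Second, replace this output by $\Gamma\vartheta V_k'+e_k$, with independent uniform $V_k'\in[0,1)$. By (24), the two noiseless outputs have the same moments up to order $\nu$, and both are bounded by $2\Gamma\vartheta$. Taylor expansion of the Gaussian density in $L^1$ shows that the replacement costs $O(\vartheta^{\nu+1})$ in total variation per step. The total cost is $O(N\vartheta^{\nu+1})=o(1)$.

After these changes, $g_Q$ is used at most once, at the step from $Q$ into $U$. Whether this step occurs does not depend on $g_Q$, so $g_Q$ may be drawn from its prior at that moment. The pair $(x_k,R(x_k)+g_Q)$ then has the law of $(u_Q,\vartheta Y_Q)$, for either value of $\iota$. The modified data therefore have the same law under both priors. The original laws are within $o(1)$ of each other in total variation.

*6. Conclusion.* In (i), the target is $2\iota\vartheta$. In (ii), it is $\iota\vartheta(\chi-\chi_W)$ on $W$, where $\chi_W$ is the mean of $\chi$ over $W$. In both cases the two targets are nonrandom and separated by a fixed multiple of $\vartheta$. Under one of the priors, any estimator thus errs by at least half this separation with probability at least $1/2-o(1)$. Discarding the realizations excluded in part 4 changes this probability by $o(1)$. This proves Theorem 4. ■
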